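# CoFaL: Covariation Factor Learning and the Minimax Value of a Control Model for Decision-Making with Stochastic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In a neural stochastic factor model, an unknown function of observed features drives expected returns and follows a classical stochastic differential equation. The model was proposed to obtain the flexible representations of reinforcement learning at the sample cost of parametric control. We determine when this is possible for Kim–Omberg factor dynamics. Suppose $N$ episodes are observed at interval $\Delta$, the representation has bounded norm in a Hilbert space of arbitrary dimension, and the factor–return covariation is misspecified by at most $\zeta$. Under an exposure condition, which we prove generic for two or more assets, and enough smoothness, the minimax regret of log-optimal investment is

$$\frac1N+\sqrt{\frac{\Delta}{N}}+\min\Big\{\zeta^2,\frac1{\sqrt N}\Big\}$$

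up to constants. Without the condition it is $N^{-1/2}$. One algorithm attains both rates without knowing $\zeta$ or whether the condition holds, and its guarantee extends to linear-quadratic control. It learns the factor from its covariation with returns. By contrast, every weighting of the usual performance and prediction objectives can remain at $N^{-1/2}$.

## 1. Introduction

Many dynamic decisions depend on factors that the agent cannot influence and must extract from a large set of features. Control methods choose the factors by hand and fit a few parameters, so their regret after $N$ episodes is typically $1/N$. Reinforcement learning (RL) learns the factors too. It then faces a nonparametric drift estimation problem, whose dimension-free rate is $N^{-1/2}$. Faster sampling does not help to estimate a drift (Merton, 1980).

Geng, Nassif, Kuang, Reppen and Sircar (henceforth Geng et al.) proposed the neural stochastic factor model (NSFM) to combine the strengths of the two approaches. The factor is a network of the features and is also required to follow a parametric stochastic differential equation (SDE). Their method, CARL, maximizes a weighted sum of a performance objective and a prediction objective. Their analysis compares upper bounds across weights. It leaves open the question that motivates the model: **how much data does the control model save when the representation must be learned?**

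We answer this with matching upper and lower bounds.

- The saving can be complete. The regret is of order $1/N$ exactly when $\Delta=O(1/N)$ and $\zeta^2=O(1/N)$, even at infinite width (Theorems 5.1 and 5.2).
- The exposure condition behind this holds generically, with two assets and any number of nuisance features (Theorem 3.3). It cannot be dropped.
- CARL's objective misses the saving for every weight and every ridge penalty (Proposition 5.3).

The saving comes from the diffusion part of the SDE. The model says that the factor has *constant* covariation with returns. This is a linear equation for the representation, and it becomes noiseless as $\Delta\to0$. Generically, its only solutions are affine functions of the true factor. Drift estimation is then needed only for a few small matrices. We call the resulting method covariation factor learning (CoFaL).

The fast rates that we know of in continuous-time RL concern finitely many unknown parameters (Basei et al., 2022; Blanchet et al., 2026). Guarantees for rich observations are stated in terms of the cost of supervised learning with the decoder class (Mhammedi et al., 2020; Amortila et al., 2024). Here the representation is learned polynomially faster than regression on returns allows. Appendix A discusses related methods and the ideas we borrow.

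## 2. Background

**Decision-making with stochastic factors.** The horizon is $[0,1]$. The agent observes features $Y_t\in\mathbb R^d$ and cumulative returns $R_t\in\mathbb R^p$, with $R_0=0$ and

$$dR_t=X_t\,dt+\sigma\,dW_t,\qquad dX_t=\mu X_t\,dt+v_t\,dW_t,\qquad X_t=\phi(Y_t).\tag{1}$$

Here $W$ is a Brownian motion of any finite dimension. The quantities $\phi,\mu,\sigma,v$ and the dynamics of $Y$ are unknown, and $Y$ need not be Markov. For constant $v$, (1) is Geng et al.'s version of the Kim–Omberg (1996) model. We allow an adapted $v_t$ in order to study misspecification. Put $\Sigma=\sigma\sigma^\top$.

The data are $N$ independent episodes of $(Y,R)$, observed at times $0,\Delta,\dots,1$. The learned policy is evaluated in continuous time on a new episode. Its regret $\operatorname{Reg}$ is its shortfall in the objective $J$ from the best adapted square-integrable control.

### 2.1. Portfolio Optimization

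The action $A_t$ is the vector of wealth fractions, wealth satisfies $dS_t=S_tA_t^\top dR_t$, and $J=\mathbb E\log S_1$. A learner outputs a policy $A_t=\pi(t,Y_t)$. By Itô's formula,

$$\operatorname{Reg}(\pi)=\frac12\,\mathbb E\int_0^1\big|\Sigma^{1/2}\big(\pi(t,Y_t)-\Sigma^{-1}X_t\big)\big|^2dt.\tag{2}$$

### 2.2. Linear-Quadratic Control

The state satisfies $dS_t=(BS_t+UA_t)\,dt+H\,dR_t$ with $S_0$ fixed, and

$$J=\mathbb E\Big[\int_0^1\big(S_t^\top FX_t-S_t^\top QS_t-|A_t|^2\big)dt-S_1^\top Q_1S_1\Big].$$

These matrices are known, and $Q,Q_1\succeq0$. The policy may depend on $S_t$. The problem includes regulation under a factor-driven disturbance, and trading with quadratic costs (Gârleanu & Pedersen, 2016).

## 3. Neural Stochastic Factor Models

### 3.1. Modeling of NSFMs

Let $\Psi:\mathbb R^d\to\mathcal H$ be a known map into a separable Hilbert space. We assume $\phi=\Theta_*^\top\Psi$ for an unknown linear map $\Theta_*:\mathbb R^p\to\mathcal H$.

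This includes random-feature and kernel networks of any width. It also includes some networks in which every layer is trained. On bounded inputs, fixed-depth networks with $\ell_1$-bounded weights and suitable smooth activations lie in a ball of such a space, with radius independent of the width (Zhang et al., 2016). Linear features can be appended to $\Psi$.

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. For a function $u$ of the features, $\|u\|^2=\mathbb E|u(Y_0)|^2$ and $\operatorname{Var}(u)=\|u-\mathbb Eu(Y_0)\|^2$. Define

$$G_t=\frac{d\langle\Psi(Y),R\rangle_t}{dt}:\mathbb R^p\to\mathcal H,\qquad \Gamma_t=\Theta_*^\top G_t=v_t\sigma^\top,\qquad\Gamma=\mathbb E\Gamma_0,\qquad V=\operatorname{Cov}(X_0).$$

The model has **misspecification at most $\zeta$** if $\mathbb E|\Gamma_0-\Gamma|^2\le\zeta^2$. A model with constant $v$ has $\zeta=0$.

To measure the smoothness of a Hilbert-valued process $F$, let $\|F\|_{0,q}=\sup_t(\mathbb E|F_t|^q)^{1/q}$. If $dF=F'dt+F''dW$, define recursively

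$$\|F\|_{m+1,q}=\|F\|_{0,q}+\|F'\|_{m,q}+\|F''\|_{m,q}.$$

Fix $K\ge1$ and an integer $k\ge1$.

**Assumption 3.1 (Regularity).**

(a) The law of $(Y_t,G_t)$ does not depend on $t$, and $\mathbb EX_0=0$.

(b) $|\Theta_*|,|\mu|,|\sigma|,|v_t|,|G_t|\le K$, and $\Sigma,V\succeq I/K$.

(c) $\|\Psi(Y)\|_{k+2,8}\le K$.

**Assumption 3.2 (Exposure).** For every $w\in\mathcal H$,

$$\operatorname{Var}(w^\top\Psi)\le K\,\mathbb E|G_0^\top w|^2.$$

Exposure is a Poincaré inequality. It says that every nonconstant candidate signal covaries with some asset in some states. Its average covariation may be zero.

Constants $c,C>0$ depend only on $p,k,K$ and the known matrices of Section 2.2, except in Appendix B. For given $K$, they do not depend on $d$, $\dim\mathcal H$ or $\dim W$.

### 3.2. Examples of NSFMs

Exposure uses only $p$ directional derivatives at each state, so it might seem to require $p\ge d$. In fact two assets generically suffice.

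Let $v$ be constant and $\Gamma$ invertible. Let the features be an unknown smooth mixture $Y_t=\Xi(X_t,Z_t)$ of the factor and a nuisance process on the torus $\mathbb T^q$,

$$dZ_t=b(X_t,Z_t)\,dt+s(X_t,Z_t)\,dW_t.$$

Suppose the law $\nu$ of $(X_0,Z_0)$ has density bounded above and below by positive multiples of $e^{-x^\top V^{-1}x/2}$. Put $\gamma=s\sigma^\top$. A smooth function $u(X,Z)$ has covariation $\Gamma^\top\nabla_xu+\gamma^\top\nabla_zu$ with returns.

Let $C_b^\infty$ be the space of smooth $q\times p$ matrix fields on $\mathbb R^p\times\mathbb T^q$ that are bounded together with each derivative. It carries the topology of uniform convergence of each derivative.

**Theorem 3.3 (Exposure is generic).** Let $p\ge2$ and $q\ge1$. There is an open dense set $\mathcal O\subset C_b^\infty$, depending only on $\Gamma$, with the following property. For each $\gamma\in\mathcal O$ and each $\nu$ as above, there is $\kappa<\infty$ such that

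$$\operatorname{Var}_\nu(u)\le\kappa\int|\Gamma^\top\nabla_xu+\gamma^\top\nabla_zu|^2\,d\nu\qquad\text{for all }u\in C^1\cap L^2(\nu).$$

Thus Assumption 3.2 holds with $K\ge\kappa$ for all smooth architectures at once. Moreover, every smooth square-integrable function with constant covariation is affine in $X$: subtract the linear function of $X$ that has the same covariation.

A simple member of $\mathcal O$ has $p=2$, $q=1$, $\Gamma=I$ and $\gamma=(0,\sin x_1)$. Here the exposure of the nuisance feature to the second asset varies with the first factor. The proof of the theorem is in Appendix B.

## 4. Covariation Factor Learning

Throughout this section Assumption 3.1 holds, $N\ge4$, and $\Delta\le\Delta_0:=\min\{1/(8K),1/(4k)\}$. A *fold* is a set of $\lfloor N/4\rfloor$ episodes. Fix a grid point $\tau\in[1/(8K),1/(4K)]$, and write $\Phi_t=\Phi_t(\mu)=\int_0^te^{\mu s}ds$. Proofs are in Appendix C.

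### 4.1. Policy Learning

Like Geng et al., we take the form of the policy from control theory. Given estimates $(\hat\phi,\hat\mu,\hat\Sigma)$, the portfolio policy is $\hat\Sigma^{-1}\hat\phi(y)$. The linear-quadratic policy is $U^\top(\Pi_t(\hat\mu)\hat\phi(y)-P_ts)$, where

$$\begin{aligned}-\dot P&=PB+B^\top P+Q-PUU^\top P,&P_1&=Q_1,\\-\dot\Pi&=(B^\top-PUU^\top)\Pi+\Pi\mu-PH+F/2,&\Pi_1&=0.\end{aligned}\tag{3}$$

Define

$$\operatorname{Err}=\|\hat\phi-\phi\|^2+|\hat\mu-\mu|^2+|\hat\Sigma^{-1}-\Sigma^{-1}|^2.$$

**Lemma 4.1.** If $|\hat\mu|,|\hat\Sigma^{-1}|\le C$, both policies have regret at most $C\operatorname{Err}$.

### 4.2. Model Fitting

Suppose $u=\Lambda\phi+\text{const}$ for an unknown invertible matrix $\Lambda$, and write $u_t=u(Y_t)$. Then

$$\begin{aligned}M_1&:=\operatorname{Cov}(u_0)=\Lambda V\Lambda^\top,\\M_2&:=\operatorname{Cov}(u_\tau,u_0)=\Lambda e^{\mu\tau}V\Lambda^\top,\\M_3&:=\operatorname{Cov}(R_\tau,u_0)=\Phi_\tau V\Lambda^\top,\\M_4&:=\operatorname{Cov}(u_\tau,R_\tau)=\Lambda\Phi_\tau(V+\Gamma),\\M_5&:=\operatorname{Cov}(R_\tau)=\tau\Sigma+\int_0^\tau\big[\Phi_t(V+\Gamma)+(V+\Gamma)^\top\Phi_t^\top\big]dt.\end{aligned}\tag{4}$$

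These equations can be solved explicitly. With the principal logarithm,

$$\mu'=\tau^{-1}\log(M_2M_1^{-1}),\qquad\Lambda=\Phi_\tau(\mu')M_1M_3^{-1},\qquad\mu=\Lambda^{-1}\mu'\Lambda.\tag{5}$$

Then $M_1$, $M_4$ and $M_5$ give $V$, $\Gamma$ and $\Sigma$ in turn.

To **calibrate** any function $u$ on a fold, apply these formulas to its sample covariances. Return $\hat\mu$, $\hat\Sigma$ and $\hat\phi=\hat\Lambda^{-1}(u-\hat m)$, where $\hat m$ is the sample mean of $u(Y_0)$. If a formula is undefined, or one of $|\hat\Lambda^{-1}|,|\hat\mu|,|\hat\Sigma^{-1}|,|\hat m|$ exceeds a cutoff, return $(\hat\phi,\hat\mu,\hat\Sigma)=(0,0,I)$.

We say that $u$ has *bounded weights* if $u=\Theta^\top\Psi+b$ with $|\Theta|+|b|\le C$.

**Lemma 4.2.** Let $u$ be a fixed function with bounded weights, and let the cutoff be a sufficiently large constant. Then $\hat\phi$ has bounded weights. For any $\Lambda$ with $|\Lambda|+|\Lambda^{-1}|\le C$,

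$$\mathbb E\operatorname{Err}\le C\big(\operatorname{Var}(u-\Lambda\phi)+1/N\big).$$

It therefore suffices to learn $\phi$ up to an affine map.

### 4.3. Covariation Objective

Consider the two convex losses

$$\mathcal C(\Theta)=\mathbb E|G_0^\top\Theta-I|^2,\qquad\mathcal L(\Theta)=\mathbb E|R_\tau-\Theta^\top\Psi(Y_0)|^2.$$

The second is the usual prediction loss. The first asks for $p$ signals whose covariation with returns is the identity. When $\zeta=0$, the signals $\Gamma^{-1}\phi$ have zero loss on every path.

The process $G$ is not observed. We replace it by

$$\hat G(t,h)=h^{-1}\big(\Psi(Y_{t+h})-\Psi(Y_t)\big)(R_{t+h}-R_t)^\top.$$

Let $t_i=i\Delta$, $n=\lceil1/(2\Delta)\rceil$ and $c_j=(-1)^{j-1}\binom kj$. One episode gives the following estimate of $\frac12\nabla\mathcal C$:

$$\hat g(\Theta)=\frac1n\sum_{i=0}^{n-1}\sum_{j=1}^kc_j\,\hat G(t_i,j\Delta)\big[\hat G(t_i+j\Delta,j\Delta)^\top\Theta-I\big].\tag{6}$$

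Using two adjacent intervals avoids squaring the noise. The weights $c_j$ cancel the leading discretization bias.

By *SGD* we mean projected stochastic gradient descent on $\{|\Theta|\le2K^2\}$. It starts at zero, uses one episode of a fold per step, and returns the average $\bar\Theta$ of the points at which gradients were taken.

**Theorem 4.3.** Suppose Assumption 3.2 also holds and $\zeta^2\le1/(2K^2)$. Then $\|\Gamma^{-1}\|_{\rm op}\le\sqrt2K$. SGD with gradient (6) and step $\eta=\min\{1,(N\Delta)^{-1/2}\}/(4K^2)$ satisfies

$$\mathbb E\operatorname{Var}\big(\bar\Theta^\top\Psi-\Gamma^{-1}\phi\big)\le C\Big(\frac1N+\sqrt{\frac\Delta N}+\Delta^k+\zeta^2\Big).$$

### 4.4. Algorithm

**Algorithm 1 (CoFaL).** Form four disjoint folds.

1. On fold 1, run the SGD of Theorem 4.3 and set $u=\bar\Theta^\top\Psi$. Also run SGD on $\mathcal L$ with step $N^{-1/2}$, and call the resulting predictor $f_2$.
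2. On fold 2, calibrate $u$ to obtain $\tilde\phi$ and $\tilde\mu$. Set $f_1=\Phi_\tau(\tilde\mu)\tilde\phi$.
3. On fold 3, compute the mean of $|R_\tau-f_j(Y_0)|^2$ for $j=1,2$. Select $f_2$ if its mean is smaller by more than $N^{-1/2}$. Otherwise select $f_1$.
4. On fold 4, calibrate the selected function. Return the policy of Section 4.1.

The algorithm uses $\Psi$ only through inner products. Given the kernel, it needs a number of arithmetic operations polynomial in $N/\Delta$, apart from evaluating fixed-dimensional matrix functions and solving (3).

## 5. Theoretical Analysis

### 5.1. Regret of CoFaL

**Theorem 5.1.** Let $N\ge4$ and $\Delta\le\Delta_0$. Under Assumption 3.1, CoFaL satisfies $\mathbb E\operatorname{Reg}\le CN^{-1/2}$ in both problems of Section 2. If Assumption 3.2 also holds and the misspecification is at most $\zeta$, then

$$\mathbb E\operatorname{Reg}\le C\Big(\frac1N+\sqrt{\frac\Delta N}+\Delta^k+\min\{\zeta^2,N^{-1/2}\}\Big).$$

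### 5.2. Minimax Optimality

For the portfolio problem, define

$$\mathcal R(N,\Delta,\zeta)=\sup_{(d,\mathcal H,\Psi)}\ \inf_{\text{learner}}\ \sup_{\text{model}}\ \mathbb E\operatorname{Reg}.$$

The inner supremum runs over models satisfying Assumptions 3.1 and 3.2 with misspecification at most $\zeta$.

**Theorem 5.2.** Let $p\ge2$, and let $K$ exceed a constant depending on $p$ and $k$. For all $N$, $\Delta$ and $\zeta$,

$$\mathcal R(N,\Delta,\zeta)\ge c\Big(\frac1N+\sqrt{\frac\Delta N}+\min\{\zeta^2,N^{-1/2}\}\Big).$$

If Assumption 3.2 is dropped, the minimax regret is at least $cN^{-1/2}$, even with constant $v$ and continuous observation.

When $\Delta\le\min\{\Delta_0,N^{-1/(2k-1)}\}$, we have $\Delta^k\le\sqrt{\Delta/N}$. The two theorems then give

$$\boxed{\ \mathcal R(N,\Delta,\zeta)\asymp\frac1N+\sqrt{\frac\Delta N}+\min\{\zeta^2,N^{-1/2}\}.\ }$$

For smooth enough dynamics this covers any regime $\Delta=N^{-a}$ with $a>0$.

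The first term is already present in classical calibration. The second is the nonparametric cost of the representation, now measured in the number of observations $N/\Delta$ and no longer in episodes. The third is the cost of an imperfect control model. It moves the rate continuously from that of parametric control to that of nonparametric regression.

### 5.3. Comparison with CARL

Consider log utility with continuous observation and known $\Sigma=I$, so that the policy prescribed by control theory is $\phi_\Theta=\Theta^\top\Psi$. The empirical performance objective is

$$\hat J(\Theta)=\frac1N\sum_{\text{episodes}}\int_0^1\Big(\phi_\Theta(Y_t)^\top dR_t-\tfrac12|\phi_\Theta(Y_t)|^2dt\Big).$$

The prediction objective is the episode average of $-\Delta^{-1}\sum_i|R_{t_{i+1}}-R_{t_i}-\phi_\Theta(Y_{t_i})\Delta|^2$. After removing a term free of $\Theta$, it tends to $2\hat J$ as $\Delta\to0$. So in this setting CARL's weighted objective is a positive multiple of $\hat J$ for every weight.

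Let $\hat\Theta_\alpha$ maximize $\hat J-\alpha|\Theta|^2/2$. Maximizers over norm balls are also of this form.

**Proposition 5.3.** Let $p$ and $K$ be as in Theorem 5.2. For every large $N$ there is a model with constant $v$, satisfying Assumptions 3.1 and 3.2, such that

$$\mathbb E\inf_{\alpha\ge0}\operatorname{Reg}(\phi_{\hat\Theta_\alpha})\ge cN^{-1/2}.$$

On the same data, CoFaL with a grid $\Delta\le\min\{\Delta_0,1/N\}$ has expected regret at most $C/N$.

## 6. Conclusion

A control model can reduce the regret of learning a nonparametric factor from $N^{-1/2}$ to $1/N$. We have determined how this gain depends on sampling frequency and model error, and shown that the condition enabling it is generic.

The results assume stationary features and no observation noise. They cover objectives whose regret is quadratic in the policy error, and we do not treat general power utility. The constant $\kappa$ in Theorem 3.3 depends on the model and may be large.

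## References

Amortila, P., Foster, D., Jiang, N., Krishnamurthy, A., and Mhammedi, Z. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904, 2024.

Baird, L. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

Basei, M., Guo, X., Hu, A., and Zhang, Y. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. *JMLR* 23, 2022.

Benslimane, W., Ye, T., Van Hentenryck, P., and Grigas, P. Decision-focused on-policy learning for contextual linear optimization with partial feedback. arXiv:2606.01081, 2026.

Blanchet, J., Hao, L., and Xu, R. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.

Gârleanu, N. and Pedersen, L. Dynamic portfolio choice with frictions. *J. Econ. Theory* 165, 2016.

Geng, S., Nassif, H., Kuang, Z., Reppen, M., and Sircar, R. CARL: Control-augmented reinforcement learning for decision-making with stochastic factors. Manuscript.

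Hasan, A., Pereira, J., Farsiu, S., and Tarokh, V. Identifying latent stochastic differential equations. arXiv:2007.06075, 2020.

Hörmander, L. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.

Kao, Y., Van Roy, B., and Yan, X. Directed regression. *NeurIPS*, 2009.

Kim, T. and Omberg, E. Dynamic nonmyopic portfolio behavior. *Rev. Financ. Stud.* 9, 1996.

Lobry, C. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.* 22, 1972.

Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4, 2003.

Merton, R. On estimating the expected return on the market. *J. Financ. Econ.* 8, 1980.

Mhammedi, Z., et al. Learning the linear quadratic regulator from nonlinear observations. *NeurIPS*, 2020.

Pástor, Ľ. and Stambaugh, R. Predictive systems: Living with imperfect predictors. *J. Finance* 64, 2009.

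Rothschild, L. and Stein, E. Hypoelliptic differential operators and nilpotent groups. *Acta Math.* 137, 1976.

Singer, A. and Coifman, R. Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.* 25, 2008.

Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

Talay, D. and Tubaro, L. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8, 1990.

Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wang, Y., Wang, W., Li, H., Gong, M., and Zhang, K. Disentangling continuous-time latent dynamics: Identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228, 2026.

Zhang, Y., Lee, J., and Jordan, M. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.

# Appendix

## A. Related Methods

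**Combined objectives.** Kao et al. (2009) combine least squares with empirical optimization. Benslimane et al. (2026) prove convergence to stationary points for a hybrid policy gradient. Geng et al. also use, in experiments, a penalty that encourages linear factor dynamics. Theorem 5.2 shows that the factor's drift equation alone cannot improve the worst-case rate, since every model in its proof has $\mu=-I$.

**Return prediction.** Pástor & Stambaugh (2009) show that beliefs about the correlation between returns and innovations in expected returns sharpen inference in a linear system. We use the constancy of this covariation to identify a nonlinear representation.

**Identification from volatility.** Singer & Coifman (2008), Hasan et al. (2020) and Wang et al. (2026) recover latent coordinates from local covariances or latent SDE structure. Their observations are functions of the modeled latent state. Here the features also depend on nuisance variables with unknown dynamics, and the goal is optimal regret.

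**Rich observations.** Mhammedi et al. (2020) learn a decoder by predicting injected Gaussian controls. Our factors cannot be controlled, and return shocks play a related role.

**Techniques.** We use fast rates for smooth losses with small optimal value (Srebro et al., 2010), double sampling (Baird, 1995), and extrapolation of weak expansions (Talay & Tubaro, 1990). Genericity of bracket generation goes back to Lobry (1972). Appendix B proves the version needed when the factor dynamics are held fixed.

## B. Proof of Theorem 3.3

Let $a_j$ be the $j$th column of $\gamma\Gamma^{-1}$, and put $D_j=\partial_{x_j}+a_j\cdot\nabla_z$. Then $\Gamma^\top\nabla_xu+\gamma^\top\nabla_zu=\Gamma^\top Du$. It suffices to prove

$$\operatorname{Var}_\nu(u)\le C\int|Du|^2d\nu.\tag{7}$$

### B.1. The Generic Set

The iterated brackets $B_l=\operatorname{ad}_{D_1}^lD_2$, for $1\le l\le2q$, have only $z$-components. Let $\mathbf B(z)$ be the $q\times2q$ matrix of their values at $(0,z)$. Define $\mathcal O$ by requiring $\operatorname{rank}\mathbf B(z)=q$ for all $z$. This set is open because $\mathbb T^q$ is compact.

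For density, add $\chi(x)\sum_{l=1}^{2q}x_1^lw_l(z)/l!$ to $a_2$, where $\chi$ is a smooth compactly supported function equal to one near zero. At $x=0$, this changes $B_l$ by $w_l$ plus a linear differential expression in $w_1,\dots,w_{l-1}$. Given a constant matrix $E$, we can therefore choose the $w_l$ recursively, and linearly in $E$, so that $\mathbf B$ becomes $\mathbf B+E$. The perturbation tends to zero in $C_b^\infty$ as $E\to0$.

The rank-deficient $q\times2q$ matrices form finitely many manifolds of codimension at least $q+1$. The bad values of $E$ have the form $E'-\mathbf B(z)$, with $E'$ rank-deficient and $z\in\mathbb T^q$. They lie in smooth images of manifolds of dimension less than $2q^2$, and so form a null set. Hence $\mathcal O$ is dense.

### B.2. A Transport Inequality

Fix $\gamma\in\mathcal O$ and put $\Omega_\rho=\{|x|<\rho\}\times\mathbb T^q$. Choose $\rho$ so that the $D_j$ and $B_l$ span the tangent space throughout $\Omega_{2\rho}$. We claim that

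$$\int u^2d\nu\le C\int_{\Omega_\rho}u^2d\nu+C\int|Du|^2d\nu.\tag{8}$$

For a unit vector $\omega$, let $r\mapsto(r\omega,z_r)$ be the integral curve of $\sum_j\omega_jD_j$ starting at $(0,z_0)$. The map $z_0\mapsto z_r$ is a diffeomorphism whose Jacobian $j_r$ satisfies $|\partial_r\log j_r|\le C$. In the coordinates $(r,\omega,z_0)$, the density of $\nu$ is comparable to

$$w(r)=r^{p-1}e^{-r^2\omega^\top V^{-1}\omega/2}j_r.$$

For $r\ge\rho/2$ we have $(\log w)'\le C-cr$. Hence $\bar w(r):=\int_r^\infty w\le Cw(r)$, uniformly in $\omega$ and $z_0$.

Let $f(r)$ be $u(r\omega,z_r)$ multiplied by a smooth cutoff that vanishes for $r\le\rho/2$ and equals one for $r\ge\rho$. Integration by parts gives

$$\int_0^Lf^2w\le2\int_0^L|ff'|\,\bar w\le C\Big(\int_0^Lf^2w\Big)^{1/2}\Big(\int_0^Lf'^2w\Big)^{1/2}.$$

Also $f'^2\le2|Du|^2+Cu^2\mathbf 1_{r\le\rho}$. Letting $L\to\infty$ and integrating over $(\omega,z_0)$ proves (8).

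### B.3. Compactness

We use the subelliptic estimate for smooth vector fields whose brackets span the tangent space (Hörmander, 1967; Rothschild & Stein, 1976). It gives $\epsilon>0$ such that

$$\|u\|_{H^\epsilon(\Omega_\rho)}\le C\big(\|Du\|_{L^2(\Omega_{2\rho})}+\|u\|_{L^2(\Omega_{2\rho})}\big).$$

Suppose (7) fails. Then there are $u_i$ with mean zero and norm one in $L^2(\nu)$ such that $\int|Du_i|^2d\nu\to0$. By the estimate and Rellich's theorem, a subsequence converges in $L^2(\Omega_\rho)$. By (8), it converges in $L^2(\nu)$ to some $u$ with mean zero and norm one.

Each $D_j$, and hence each bracket, annihilates $u$ in the sense of distributions. So $u$ equals a constant $\bar u$ on the connected set $\Omega_{2\rho}$. Applying (8) to $u_i-\bar u$ shows that $u=\bar u$ almost everywhere. This contradicts mean zero and norm one. ∎

## C. Extended Results for Section 4 and Theorem 5.1

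### C.1. Technical Lemmas

Let $\mathcal F_t$ be the underlying filtration. For one episode, define

$$\ell(\Theta)=\frac1n\sum_{i<n}|G_{t_i}^\top\Theta-I|^2,\qquad g=\tfrac12\nabla\ell.$$

By Assumption 3.1(a), $\mathbb E\ell=\mathcal C$.

**Lemma C.1.** For fixed $\Theta$ with $|\Theta|\le2K^2$,

$$|\mathbb E(\hat g(\Theta)-g(\Theta))|\le C\Delta^k,\qquad\mathbb E|\hat g(\Theta)-g(\Theta)|^2\le C\Delta.$$

*Proof.* Write $\Psi_t=\Psi(Y_t)$. Note that $G=\Psi''\sigma^\top$ and $\|R\|_{k+2,8}\le C$.

*Second moment.* The Burkholder–Davis–Gundy inequality has dimension-free constants in Hilbert spaces. It shows that increments of $\Psi$, $R$ and $G$ over time $h$ are $O(\sqrt h)$ in $L^8$. Hence $\hat G(t,h)$ is bounded in $L^4$. By Itô's product rule,

$$\begin{aligned}\mathbb E[\hat G(t,h)\mid\mathcal F_t]&=\frac1h\,\mathbb E\Big[\int_t^{t+h}\big(G_s+\Psi_s'(R_s-R_t)^\top+(\Psi_s-\Psi_t)X_s^\top\big)ds\,\Big|\,\mathcal F_t\Big]\\&=G_t+O_{L^4}(\sqrt h).\end{aligned}\tag{9}$$

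Conditioning first on $\mathcal F_{t+h}$ then gives

$$\mathbb E[\hat G(t,h)\hat G(t+h,h)^\top\mid\mathcal F_t]=G_tG_t^\top+O_{L^2}(\sqrt h).\tag{10}$$

Let $T_i$ be the inner sum in (6). It is bounded in $L^2$ and is $\mathcal F_{t_{i+2k}}$-measurable. Since $\sum_jc_j=1$,

$$\mathbb E[T_i\mid\mathcal F_{t_i}]=G_{t_i}(G_{t_i}^\top\Theta-I)+O_{L^2}(\sqrt\Delta).$$

The variables $T_i-\mathbb E[T_i\mid\mathcal F_{t_i}]$ are orthogonal when their indices differ by at least $2k$. Their average therefore has second moment at most $C/n\le C\Delta$. This proves the second claim.

*Bias.* Put $m=k+2$. We use two facts. First, let $\mathsf b$ be a bilinear map of norm at most one between Hilbert spaces, and let $1/q=1/q_1+1/q_2$. Then for $j\le m$,

$$\|\mathsf b(F,\tilde F)\|_{j,q}\le C\|F\|_{j,q_1}\|\tilde F\|_{j,q_2}.\tag{11}$$

This follows by induction from Itô's product rule and Hölder's inequality. Each new term is again a bilinear map of norm at most one. For the Itô correction $\sum_r\mathsf b(F''_r,\tilde F''_r)$, this is the Cauchy–Schwarz inequality.

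Second, let $F^{(l)}$ be the $l$-fold iterated drift of $F$. If $\|F\|_{j,q}\le C$ with $q\ge2$, repeated integration gives

$$\mathbb E[F_{s+h}\mid\mathcal F_s]=\sum_{l<j}\frac{h^l}{l!}F_s^{(l)}+O_{L^q}(h^j).\tag{12}$$

Fix $t$, and put $\psi_s=\Psi_s-\Psi_t$ and $r_s=R_s-R_t$ for $s\ge t$. Then

$$h^2\hat G(t,h)\hat G(t+h,h)^\top=\psi_{t+h}r_{t+h}^\top(r_{t+2h}-r_{t+h})(\psi_{t+2h}-\psi_{t+h})^\top.$$

This is a sum of four terms $\mathsf b(F_{t+h},\tilde F_{t+2h})$, where $F$ and $\tilde F$ are products of $\psi$ and $r$ of total degree four.

Apply (12) to $\tilde F$ from time $t+h$, to order $m$. By (11), each resulting process $\mathsf b(F,\tilde F^{(l)})$ has bounded $(m-l,2)$-norm. Apply (12) to it from time $t$, to order $m-l$. It follows that the expectation of the last display is a polynomial in $h$ of degree less than $m$, plus $O(h^m)$.

By (10), the coefficients of $1$, $h$ and $h^2$ are $0$, $0$ and $\mathbb EG_tG_t^\top$. Thus, for coefficients $E_l(t)$ independent of $h$,

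$$\mathbb E\big[\hat G(t,h)\hat G(t+h,h)^\top\big]=\mathbb EG_tG_t^\top+\sum_{l=1}^{k-1}E_l(t)h^l+O(h^k).$$

Applying (12) to $\psi r^\top$ and using (9) gives the same kind of expansion for $\mathbb E\hat G(t,h)$, with leading term $\mathbb EG_t$. Finally, $\sum_jc_jj^l=0$ for $1\le l<k$, so the intermediate terms cancel in (6). ∎

Put $f_*=\Phi_\tau\phi$. Solving (1) gives

$$R_\tau-f_*(Y_0)=\int_0^\tau(\sigma+\Phi_{\tau-s}v_s)\,dW_s.\tag{13}$$

Given $\mathcal F_0$, this has mean zero and second moment at most $C$.

**Lemma C.2.** Let $f_1,f_2$ be fixed functions with bounded weights, and put $a_j=\|f_j-f_*\|^2$. The function $f$ selected in Step 3 satisfies

$$\mathbb E\|f-f_*\|^2\le5\min\{a_1,\ a_2+N^{-1/2}\}+C/N.$$

*Proof.* Put $\lambda_1=0$, $\lambda_2=N^{-1/2}$ and $b_j=a_j+\lambda_j$. Let $\hat a_j$ be the empirical version of $a_j$. By (13), the two empirical prediction losses differ by $\hat a_1-\hat a_2+\chi$, where $\mathbb E\chi^2\le C(a_1+a_2)/N$.

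Let $j$ be an index with the larger value of $b_j$, and let $i$ be the other index. Then $b_j\ge N^{-1/2}$. Since eighth moments are bounded, Hölder's inequality gives $\mathbb E|(f_j-f_*)(Y_0)|^4\le Cb_j^{2/3}$.

The mean of $n'$ independent copies of a variable $\xi\ge0$ falls below $\mathbb E\xi-x$ with probability at most $\exp(-n'x^2/(2\mathbb E\xi^2))$ (Maurer, 2003). Therefore

$$\mathbb P(\hat a_j+\lambda_j<b_j/2)\le e^{-cNb_j^{4/3}}\le e^{-cN^{1/3}}.$$

Outside this event, selecting $j$ forces $\hat a_i+\lambda_i\ge b_j/4$ or $|\chi|\ge b_j/4$. By Markov's inequality, this has probability at most $4b_i/b_j+C/(Nb_j)$. Since $a_j\le\min\{b_j,C\}$, the expected error is at most $5b_i+C/N$. ∎

### C.2. Proof of Lemma 4.1

The portfolio claim follows from (2) and Assumption 3.1(a).

For the control problem, apply Itô's formula to $-S^\top PS+2S^\top\Pi X$ and add the running reward. By (3), the resulting drift is $-|A-U^\top(\Pi X-PS)|^2$ plus terms that do not depend on the control. The stochastic integrals have mean zero. Hence the regret of any control is

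$$\mathbb E\int_0^1|A_t-U^\top(\Pi_tX_t-P_tS_t)|^2dt.$$

For our policy this equals $\int_0^1\|U^\top(\Pi_t(\hat\mu)\hat\phi-\Pi_t(\mu)\phi)\|^2dt$. The solution $\Pi_t(\mu)$ of the linear equation in (3) is bounded and Lipschitz on bounded sets of $\mu$, which gives the claim. ∎

### C.3. Proof of Lemma 4.2

The first three identities in (4) follow from $\mathbb E[X_t\mid\mathcal F_0]=e^{\mu t}X_0$. The last two follow from

$$\tfrac d{dt}\mathbb E[X_tR_t^\top]=\mu\,\mathbb E[X_tR_t^\top]+V+\Gamma,\qquad\tfrac d{dt}\mathbb E[R_tR_t^\top]=\mathbb E[X_tR_t^\top+R_tX_t^\top]+\Sigma.$$

Since $|\mu|\tau\le1/4$, the matrix $\Phi_\tau$ has a bounded inverse, and the principal logarithm in (5) returns $\mu'=\Lambda\mu\Lambda^{-1}$. Also $M_1M_3^{-1}=\Lambda\Phi_\tau(\mu)^{-1}=\Phi_\tau(\mu')^{-1}\Lambda$. This verifies (5).

The admissible values of $(\Lambda,\mu,V,\Gamma,\Sigma,\tau)$ lie in a compact set on which all the inverted matrices are nonsingular. The solution formulas are therefore smooth, with uniformly bounded derivatives, within a fixed distance of the corresponding moments $M=(M_1,\dots,M_5)$.

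Let $\hat M$ be the sample moments of $u$, let $M$ be given by the right sides of (4), and put

$$e=|\hat M-M|+|\hat m-\mathbb Eu(Y_0)|.$$

Bounded moments control the sampling error. Cauchy–Schwarz and stationarity control the effect of replacing $\Lambda\phi$ by $u$. Together they give

$$\mathbb Ee^2\le C\big(\operatorname{Var}(u-\Lambda\phi)+1/N\big).$$

If $e\le c$, the cutoff is not reached and the parameter errors are at most $Ce$. Since $\mathbb E\phi(Y_0)=0$, it follows that

$$\operatorname{Err}\le C\big(e^2+\operatorname{Var}(u-\Lambda\phi)\big).$$

The cutoff always ensures bounded weights and $\operatorname{Err}\le C$. So the same inequality holds when $e>c$. ∎

### C.4. Proof of Theorem 4.3

Apply Assumption 3.2 to $w=\Theta_*a$, for $a\in\mathbb R^p$:

$$|a|^2/K\le a^\top Va\le K\,\mathbb E|\Gamma_0^\top a|^2\le K\big(|\Gamma^\top a|^2+\zeta^2|a|^2\big).$$

This gives $\|\Gamma^{-1}\|_{\rm op}\le\sqrt2K$. Hence $\Theta^\circ=\Theta_*\Gamma^{-\top}$ lies in the SGD ball, represents $\Gamma^{-1}\phi$, and satisfies

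$$\mathcal C(\Theta^\circ)=\mathbb E|\Gamma^{-1}(\Gamma_0-\Gamma)|^2\le2K^2\zeta^2.$$

Convexity of $\ell$ and the bound on $G$ give

$$2\langle g(\Theta),\Theta-\Theta^\circ\rangle\ge\ell(\Theta)-\ell(\Theta^\circ),\qquad|g(\Theta)|^2\le K^2\ell(\Theta).$$

Let $\Theta_j$ be the iterates and put $d_j=\mathbb E|\Theta_j-\Theta^\circ|^2$. Projection does not increase the distance to $\Theta^\circ$, and each episode is independent of the current iterate. By Lemma C.1,

$$d_{j+1}\le d_j-\eta\big(\mathbb E\mathcal C(\Theta_j)-\mathcal C(\Theta^\circ)\big)+C\eta\Delta^k+2\eta^2K^2\,\mathbb E\mathcal C(\Theta_j)+C\eta^2\Delta.$$

We have $2\eta K^2\le1/2$. Summing over $j$ and using convexity,

$$\mathbb E\mathcal C(\bar\Theta)\le C\Big(\frac1{\eta N}+\zeta^2+\Delta^k+\eta\Delta\Big)\le C\Big(\frac1N+\sqrt{\frac\Delta N}+\Delta^k+\zeta^2\Big).$$

Finally, apply Assumption 3.2 to each column of $\bar\Theta-\Theta^\circ$. This gives

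$$\operatorname{Var}(\bar\Theta^\top\Psi-\Gamma^{-1}\phi)\le2K\big(\mathcal C(\bar\Theta)+\mathcal C(\Theta^\circ)\big).\qquad∎$$

### C.5. Proof of Theorem 5.1

By (13), the minimizer $\Theta_*\Phi_\tau^\top$ of $\mathcal L$ lies in the SGD ball, and the excess loss at $\Theta$ is $\|\Theta^\top\Psi-f_*\|^2$. The stochastic gradient $2\Psi(Y_0)(\Psi(Y_0)^\top\Theta-R_\tau^\top)$ is unbiased and has bounded second moment. Telescoping squared distances with step $\eta=N^{-1/2}$ gives

$$\mathbb E\|f_2-f_*\|^2\le C\big(1/(\eta N)+\eta\big)\le CN^{-1/2}.$$

Both $f_1$ and $f_2$ always have bounded weights. Condition successively on the earlier folds. Lemma C.2, Lemma 4.2 with $\Lambda=\Phi_\tau$, and Lemma 4.1 then yield

$$\mathbb E\operatorname{Reg}\le C\min\big\{\mathbb E\|f_1-f_*\|^2,\ N^{-1/2}\big\}+C/N.\tag{14}$$

This proves the first claim. It also proves the second when $\zeta^2>1/(2K^2)$.

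In the remaining case, Theorem 4.3 and Lemma 4.2 with $\Lambda=\Gamma^{-1}$ give

$$\mathbb E\|f_1-f_*\|^2\le C\big(1/N+\sqrt{\Delta/N}+\Delta^k+\zeta^2\big).$$

Substituting this into (14) completes the proof. ∎

## D. Extended Results for Theorem 5.2 and Proposition 5.3

### D.1. Three Families of Models

Let $B,\tilde B\in\mathbb R^p$ and $\beta\in\mathbb R^D$ be independent Brownian motions. Superscripts denote coordinates. At the start of each episode, draw $s$ uniformly from $\{\pm1\}^D$. Given $s$, let $(\xi,Z)$ be the stationary solution of

$$d\xi=-\xi\,dt+dB+d\tilde B,\qquad dZ=-Z\,dt+s\,dB^2+d\beta.$$

Given $s$, the vector $Z_0$ is Gaussian with covariance $(ss^\top+I)/2$, and its covariance with $\xi_0^2$ is $s/2$. Averaging over $s$ shows that $(\xi_0,Z_0)$ has identity covariance and that $\mathbb E(w^\top Z_0)^4\le5|w|^4$. The triple $(\xi_0^1,B^1,\tilde B^1)$ is independent of $s$, $Z$ and the other coordinates of $\xi$ and $B$.

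Let $D\varepsilon\le1$ and $\delta\in\{\pm\varepsilon\}^D$. Set

$$\Psi(y,z)=(y,z/\sqrt D),\qquad\phi_\delta(y,z)=y+e_1\delta^\top z,\qquad dR=\phi_\delta(Y)\,dt+dB.$$

Then $|\Theta_*|^2=p+D^2\varepsilon^2\le p+1$. We use three families.

- **Family A.** Let $Y=(\xi-e_1\delta^\top Z,\,Z)$. Then $X=\xi$ and $v$ is constant.
- **Family B.** Let $Y=(\xi,Z)$. Then $\Gamma_t=I+(\delta^\top s)e_1e_2^\top$, so $\mathbb E|\Gamma_0-\Gamma|^2=D\varepsilon^2$.
- **Family C.** This is Family B with $dZ=-Z\,dt+\sqrt2\,d\beta$ instead. Then $v$ is constant, and the unconditional moment properties above still hold.

In each family, $\mu=-I$, $\Sigma=I$ and $V\succeq I$. The process $\Psi(Y)$ has drift $-\Psi(Y)$. Its diffusion coefficient is constant in time, with Hilbert–Schmidt norm bounded independently of $D$. Assumption 3.1 therefore holds once $K$ exceeds a constant depending on $p$ and $k$.

In Families A and B, every $w^\top\Psi(Y)$ has the form $a^\top\xi+b^\top Z$. Its variance is $|a|^2+|b|^2$. Its covariation with returns is $a+(b^\top s)e_2$, whose mean square is also $|a|^2+|b|^2$. So Assumption 3.2 holds with constant one, for every $D$.

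### D.2. Technical Lemma

**Lemma D.1.** Fix one family. Suppose the Kullback–Leibler divergence between the laws of the data is at most $1/2$ whenever $\delta$ and $\delta'$ differ in one coordinate. Then every learner has $\max_\delta\mathbb E\operatorname{Reg}\ge cD\varepsilon^2$.

*Proof.* Let $\nu_0$ be the law of $(\xi_0,Z_0)$ and $\nu_\delta$ the law of $Y_0$. They coincide in Families B and C. In Family A,

$$d\nu_\delta/d\nu_0=\exp\big(-y^1\delta^\top z-(\delta^\top z)^2/2\big).$$

In all cases, $\nu_\delta\ge c\nu_0$ on the set $\mathcal E=\{|y^1|\le1,\ \sum_l|z^l|\le20D\}$.

Markov's inequality gives $\mathbb P(\sum_l|Z_0^l|>20D)\le1/20$. By Cauchy–Schwarz and the fourth-moment bound, this event contributes at most $|w|^2/2$ to $\mathbb E(w^\top Z_0)^2$. Since $\xi_0^1$ is independent of $Z_0$,

$$\int_{\mathcal E}|\phi_\delta-\phi_{\delta'}|^2d\nu_0\ge c|\delta-\delta'|^2.$$

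Given the learner's policy, let $\phi_{\hat\delta}$ be a nearest member of the family in $L^2(dt\otimes\nu_0|_{\mathcal E})$. By (2) and the triangle inequality, $\operatorname{Reg}\ge c|\hat\delta-\delta|^2$.

By Pinsker's inequality, neighboring data laws are within $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives a $\delta$ for which $\hat\delta$ has at least $D/4$ wrong signs in expectation. ∎

### D.3. Proof of Theorem 5.2

**Sampling term.** Use Family A, and let $\delta,\delta'$ differ in coordinate $l$. Condition on all randomness other than $(\xi_0^1,B^1,\tilde B^1)$. Its law does not depend on $\delta$.

Let $h$ be the piecewise linear interpolation of $(\delta-\delta')^\top Z=\pm2\varepsilon Z^l$ between grid points. After a common translation, the remaining observations are the grid values of $(\xi^1,R^1)$ under $\delta$, and those of $(\xi^1+h,R^1)$ under $\delta'$.

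The second path is obtained from the first by shifting $\xi_0^1$ by $h_0$, adding drift $-h$ to $B^1$, and adding drift $\dot h+2h$ to $\tilde B^1$. By the Cameron–Martin formula and data processing, the divergence per episode is at most

$$\frac12\,\mathbb E\Big[h_0^2+\int_0^1\big(h^2+(\dot h+2h)^2\big)dt\Big]\le C\varepsilon^2/\Delta.$$

Here we used $\mathbb E(Z^l_{t+\Delta}-Z^l_t)^2\le2\Delta$. Take $\varepsilon=c\sqrt{\Delta/N}$ and $D=\lfloor1/\varepsilon\rfloor$. Lemma D.1 gives $\mathcal R\ge c\sqrt{\Delta/N}$.

**Misspecification term.** In Family B, changing one sign changes the drift of $R^1$ by $h_t=\pm2\varepsilon Z_t^l$ and leaves $Y$ unchanged. The same change results from adding drift $h$ to $B^1$ and drift $-h$ to $\tilde B^1$. The divergence per episode is thus at most $\mathbb E\int_0^1h^2=4\varepsilon^2$, even under continuous observation.

Take $\varepsilon=(8N)^{-1/2}$. If $\zeta\ge\varepsilon$, take $D=\lfloor\min\{1/\varepsilon,\zeta^2/\varepsilon^2\}\rfloor\ge1$. The misspecification is then at most $\zeta$, and Lemma D.1 gives $\mathcal R\ge c\min\{\zeta^2,N^{-1/2}\}$. If $\zeta<\varepsilon$, this term is dominated by the next one.

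**Parametric term.** Take $Y=\xi$, let $\Psi$ be the identity, and let $X=(1+\vartheta)\xi$ with $\vartheta\in\{0,(2pN)^{-1/2}\}$. Both models satisfy the assumptions with $\zeta=0$. The same change of drifts bounds the divergence by $Np\vartheta^2\le1/2$. The two optimal policies are at squared distance $1/(2N)$. The two-point case of Assouad's lemma gives $\mathcal R\ge c/N$.

The largest of the three bounds is at least their average, which proves the first claim.

**Without exposure.** Use Family C with $\varepsilon=(8N)^{-1/2}$ and $D=\lfloor1/\varepsilon\rfloor$. The divergence bound for Family B applies unchanged, and Lemma D.1 gives $cN^{-1/2}$. ∎

### D.4. Proof of Proposition 5.3

Use Family A with $D=\lfloor\sqrt N\rfloor$ and $\varepsilon=1/D$, so that $|\delta|^2=1/D$. The first coordinate of the true policy is $b^\top Y$ with $b=(e_1,\delta)$. Write the first coordinate of the fitted policy as $(b+e)^\top Y$. Since $\operatorname{Cov}(Y_0)\succeq cI$, the regret is at least $c|e|^2$.

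Let $\hat S$ and $m$ be the episode averages of $\int_0^1YY^\top dt$ and $\int_0^1Z\,dB^1$. With $a=\alpha D$, the first-order condition in the $z$-coordinates is

$$(\hat Se)_z+ae_z=m-a\delta.$$

Hence

$$(\|\hat S\|_{\rm op}+a)\,|e|\ge|m-a\delta|.\tag{15}$$

Given the paths of $Z$, the vector $m$ is centered Gaussian. Therefore

$$\mathbb E|m|^2=D/N,\qquad\mathbb E|m|^4\le CD^2/N^2,\qquad\mathbb E(m^\top\delta)^2=|\delta|^2/N.$$

Also $\|\mathbb E\hat S\|_{\rm op}\le C$ and $\mathbb E|\hat S-\mathbb E\hat S|^2\le\mathbb E|Y_0|^4/N\le C$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have simultaneously

$$|m|^2\ge\frac D{2N},\qquad|m^\top\delta|\le\frac{C|\delta|}{\sqrt N},\qquad\|\hat S\|_{\rm op}\le C.$$

For large $N$, this event implies $|m^\top\delta|\le|m||\delta|/2$. Then for every $a\ge0$,

$$|m-a\delta|^2\ge\tfrac12\big(|m|^2+a^2|\delta|^2\big)\ge c(1+a^2)N^{-1/2}.$$

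By (15), on this event $|e|^2\ge cN^{-1/2}$ for all $\alpha\ge0$ at once. ∎
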